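\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ts}{\theta^\star}
\newcommand{\warrow}{\rightsquigarrow}
\newcommand{\op}{o_{\mathrm{p}}}
\newcommand{\Op}{O_{\mathrm{p}}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclarePairedDelimiter{\ang}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

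\title{Efficient estimation of Markov random fields\\without mixing or normalizing constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a Markov random field can be estimated from one large sample, assuming neither decay of correlations nor uniqueness of the phase.
Take any identifiable finite-range exponential family on $\Z^D$ with a compact state space.
At almost every parameter and in every ergodic phase, the likelihood given the boundary is locally asymptotically normal, and its maximizer is asymptotically normal and efficient.
This accuracy does not require the normalizing constant.
Pseudolikelihood on blocks that grow arbitrarily slowly is asymptotically equivalent to maximum likelihood.
Contrastive divergence, which truncates the Stein score, comes arbitrarily close to the same variance with a number of steps independent of the sample size, however slowly the sampler mixes.
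The information in these theorems can be smaller than the classical one, the Hessian of the pressure.
For the phase shift of the planar von Mises field, the two differ exactly from the Berezinskii--Kosterlitz--Thouless point onwards.
\end{abstract}

\section{Introduction}

Suppose that one configuration is observed in a large box $\Lambda\subset\Z^D$ and on its boundary, from a Markov random field
\[
p_{\theta,\Lambda}(x)=\frac{\exp\{\ang{\theta,T_\Lambda(x)}+U_\Lambda(x)\}}{Z_{\theta,\Lambda}(x_{\Lambda^c})},\qquad\theta\in\R^d,
\]
where $T_\Lambda$ and $U_\Lambda$ are sums of local terms.
\citet{Besag1974,Besag1975} introduced coding and pseudolikelihood to avoid the normalizing constant in this model.
Two questions have accompanied these methods ever since.
Is maximum likelihood itself asymptotically normal and optimal?
And how much accuracy must one give up to avoid $Z_{\theta,\Lambda}$?
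The general answers known to us assume weak dependence, a condition that is hard to verify and fails in many strongly interacting models.

For independent observations, \citet{NY} relate the second question to Stein's method.
They attach a Stein operator $\A_\theta$ to each of a large class of proper scoring rules, and characterize efficiency through the \emph{Stein score}, the solution $\psi$ of $\A_\theta\psi=-\nabla_\theta\log p_\theta$.
They obtain the Stein score from a Poincar\'e inequality.
In a random field the Poincar\'e constant can diverge with $\Lambda$, and the Stein score is then no easier to compute than the likelihood.
This suggests asking how much of the Fisher score can be recovered by applying $\A_\theta$ to sums of \emph{local} test functions.

We show that asymptotically all of the conditional score can be recovered, and we use this to answer both questions without a mixing condition.
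The first two results below hold for every model in our class, at Lebesgue almost every parameter, in every ergodic phase.
\begin{enumerate}
\item The likelihood is locally asymptotically normal, with an information matrix $J$ that we call the Stein information.
Maximum likelihood has asymptotic variance $J^{-1}$, and no estimator does better uniformly over boundary conditions.
Block pseudolikelihood with any diverging block size is asymptotically equivalent to it (Theorem~\ref{thm:LAN}).
\item Truncating the Neumann series for the Stein score after $k$ terms gives estimators whose asymptotic variance tends to $J^{-1}$ as $k\to\infty$ (Theorem~\ref{thm:Stein}).
\item The classical formula $J=I$, where $I$ is the Hessian of the pressure, is false in general.
It can fail on a set of parameters of positive measure, and by an arbitrarily large factor (Theorem~\ref{thm:XY} and Remark~\ref{rem:positive}).
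\end{enumerate}

The first result comes from cutting the box into conditionally independent blocks in two ways.
Conditional Fisher information is superadditive, and its defect of additivity is the squared error in approximating the score by a sum of block scores.
This gives a central limit theorem.
Conditional relative entropy is also superadditive, so the pressure bounds it with no surface error.
This controls the moment generating function of the score, and hence the likelihood.

\subsection{Related work}

\paragraph{Likelihood for random fields}
Consistency of maximum likelihood and pseudolikelihood holds regardless of phase transitions \citep{Comets1992}.
Local asymptotic normality and efficiency were obtained under additional hypotheses, typically Dobrushin's condition or another form of weak dependence \citep{Mase1984,Gidas1993,Guyon1995,Janzura1997}.
Strong dependence has been treated in particular models, such as the Ising and Curie--Weiss models \citep{Pickard1987,CometsGidas1991}.
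\citet{Newman1980} proved a central limit theorem from finite susceptibility for positively associated fields.
Our hypothesis is also a finiteness condition on the susceptibility, but we need no correlation inequality.

\paragraph{Scoring rules and Stein's method}
The efficiency of pseudolikelihood was studied by \citet{Besag1977} and \citet{GuyonKunsch1992}, and versions with larger blocks by \citet{Janzura1997} and \citet{HuangOgata2002}.
\citet{GuyonKunsch1992} and \citet{CometsJanzura1998} proved central limit theorems for conditionally centered local functions without mixing.
This is the closest earlier work, and our Lemma~\ref{lem:CLT} is a variant of it.
It covers estimating functions of fixed range, which excludes the likelihood.
Estimating equations built from Markov generators appear in \citet{Baddeley2000} and \citet{Ebner2025}.
Contrastive divergence is due to \citet{Hinton2002}, and \citet{Asuncion2010} related it to block likelihoods.
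For independent samples, \citet{Koehler2023} bound the variance of score matching by a Poincar\'e constant, and \citet{Glaser2024} prove near-optimality of contrastive divergence under a contraction condition on the sampler.
In the same setting, \citet{NYa} improve score matching by adding test functions.

\paragraph{Continuous symmetry}
In our example, $I-J$ is a version of the helicity modulus of \citet{FBJ1973}.
\citet{Chayes1998} studied a related stiffness through the cluster representation that we also use.
The proof of Theorem~\ref{thm:XY} borrows the pair of opposite rotations from \citet{Pfister1981}, and its last part is an inequality of the kind found by \citet{Josephson1966}.

\subsection{Organization}
Section~\ref{sec:prelim} sets up the model and local Stein functions.
Section~\ref{sec:main} constructs $J$ and treats the likelihood.
Section~\ref{sec:stein} treats Stein estimators, and Section~\ref{sec:example} the von Mises field.
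The appendices contain the remaining proofs.

\section{Preliminaries}
\label{sec:prelim}

This section fixes the model and the class of estimating functions.

\subsection{Notation}

Let $\X$ be a compact metric space with a reference probability measure of full support.
Finite sets and spheres are examples.
A function on $\X^{\Z^D}$ is \emph{local} if it is continuous and depends on finitely many coordinates.
Its translate by $v\in\Z^D$ is $f_v(x)\coloneqq f((x_{v+w})_w)$.
Distances in $\Z^D$ are in the maximum norm.
We put $\Lambda_n\coloneqq\{1,\dots,n\}^D$ and $N\coloneqq n^D$, and write $\preceq$ for the order on symmetric matrices.

\subsection{Markov random fields}

Fix $r\ge1$ and local functions $t$ and $u$, with values in $\R^d$ and $\R$, that depend only on the coordinates in $R\coloneqq\{0,\dots,r\}^D$.
For finite $A\subset\Z^D$, let $T_A$ and $U_A$ be the sums of $t_v$ and $u_v$ over all $v$ such that $v+R$ meets $A$.
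The conditional density of $x_A$ given $x_{A^c}$, and the corresponding expectation, are
\[
p_{\theta,A}\coloneqq\frac{\exp\{\ang{\theta,T_A}+U_A\}}{Z_{\theta,A}},\qquad
\gamma_{\theta,A}f\coloneqq\int f\,p_{\theta,A}\dd x_A .
\]
We have $\gamma_{\theta,A}\gamma_{\theta,B}=\gamma_{\theta,B}\gamma_{\theta,A}=\gamma_{\theta,A}$ for $B\subset A$.
Two sets are \emph{separated} if their distance exceeds $r$.
For separated $A$ and $B$, the density $p_{\theta,A}$ does not depend on $x_B$, and $p_{\theta,A\cup B}=p_{\theta,A}p_{\theta,B}$.
An \emph{$m$-tiling} is the family of separated blocks $v+\Lambda_m$, where $v$ runs over one coset of $(m+r)\Z^D$.

Throughout, the parameter is identifiable in the following sense.

\begin{assumption}
\label{as:id}
For every nonzero $w\in\R^d$, the function $\ang{w,T_{\{0\}}}$ depends on $x_0$.
\end{assumption}

A probability measure $\mu$ is a \emph{Gibbs measure} at $\theta$ if $\mu\gamma_{\theta,A}=\mu$ for every finite $A$.
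We use these standard facts \citep{Georgii2011}.
Stationary Gibbs measures exist, have full support, and are mixtures of ergodic Gibbs measures.
The \emph{pressure}
\[
\Phi(\theta)\coloneqq\lim_{n\to\infty}N^{-1}\log Z_{\theta,\Lambda_n}(x)
\]
exists uniformly in $x$, does not depend on $x$, and is convex.

\begin{definition}[Regular parameter]
A parameter $\ts$ is \emph{regular} if, for some symmetric matrix $I$,
\[
\Phi(\ts+\delta)=\Phi(\ts)+\ang{\delta,\nabla\Phi(\ts)}+\tfrac12\delta^\top I\delta+o(|\delta|^2)\qquad(\delta\to0).
\]
\end{definition}

By Alexandrov's theorem on convex functions \citep[Section~6.4]{EvansGariepy1992}, \emph{Lebesgue almost every parameter is regular}.
Regularity allows several phases.
For example, in the zero-field Ising model almost every temperature in the coexistence region is regular.

From now on, $\mu$ is a stationary Gibbs measure at $\ts$, and we drop the subscript $\ts$.
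The symbols $\E$ and $\norm{\cdot}_2$ refer to $\mu$.
On $L^2(\mu)$, the operator $\gamma_A$ is the conditional expectation given $X_{A^c}$.

\begin{definition}[Exhaustive sequence]
A sequence $A_n\subset\Lambda_n$ is \emph{exhaustive} if $\#\{v\mid v+\Lambda_m\subset A_n\}/N\to1$ for each fixed $m$.
\end{definition}

Let $\hat\theta_{A}$ minimize the proper scoring rule $-\log p_{\theta,A}(X)$.
Two exhaustive sequences are of special interest.
The choice $A_n=\Lambda_n$ gives the maximum likelihood estimator given the boundary.
The other choice is the union of the blocks of an $m_n$-tiling that lie in $\Lambda_n$, where $m_n\to\infty$ and $m_n/n\to0$.
It gives \emph{block pseudolikelihood}, whose scoring rule is a sum over blocks and needs integration over one block at a time.

\subsection{Stein's method}

\begin{definition}[Local Stein function]
A \emph{local Stein function} is a family of $\R^d$-valued functions $g_\theta$ such that $g_\theta(x)$ and $\nabla_\theta g_\theta(x)$ are jointly continuous and, for some finite $B\subset\Z^D$ and all $\theta$, $g_\theta$ depends only on $x_B$ and $\gamma_{\theta,B}g_\theta=0$.
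Its estimating function is
\[
W_n^g(\theta)\coloneqq\sum_{v:\,v+B\subset\Lambda_n}g_{\theta,v}(X).
\]
\end{definition}

The definition says that $g_\theta$ is unbiased whatever happens outside a fixed set.
Pseudolikelihood, ratio matching and, for smooth models on closed manifolds, score matching all have estimating functions of this form.

Write $g=g_{\ts}$. If $v+B$ and $w+B$ are disjoint, then
\begin{equation}
\label{eq:orth}
\gamma_{v+B}(g_vg_w^\top)=(\gamma_{v+B}g_v)g_w^\top=0 .
\end{equation}
Hence $\norm{\sum_{v\in V}g_v}_2^2\le C|V|$ for all finite $V$, and $\Sigma_g\coloneqq\sum_v\E[gg_v^\top]$ is a finite sum.

To cover arbitrary boundary conditions, we allow the law of the data to depend on $n$.
A sequence $(\theta_n,\nu_n)$ is \emph{admissible} if $\theta_n\to\ts$, $\nu_n\gamma_{\theta_n,\Lambda_n}=\nu_n$, and $N^{-1}\sum_{v\in\Lambda_n}f_v\to\E f$ in $\nu_n$-probability for every local $f$.
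If $\mu$ is ergodic, the constant sequence $(\ts,\mu)$ is admissible.
The next two lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}
\label{lem:CLT}
Let $g$ be a local Stein function, $(\theta_n,\nu_n)$ admissible, and $(A_n)$ exhaustive.
For each $\lambda\in\R^d$,
\[
\E_{\nu_n}\left|\gamma_{\theta_n,A_n}\exp\{i\ang{\lambda,W^g_n(\theta_n)}/\sqrt N\}-\exp(-\lambda^\top\Sigma_g\lambda/2)\right|\to0 .
\]
\end{lemma}

\begin{lemma}
\label{lem:unique}
If $\mu$ is the only stationary Gibbs measure at $\ts$, then every sequence with $\theta_n\to\ts$ and $\nu_n\gamma_{\theta_n,\Lambda_n}=\nu_n$ is admissible.
\end{lemma}

\section{Main results}
\label{sec:main}

We first construct the information matrix and then prove local asymptotic normality.

\subsection{The Stein information}

The conditional score of a finite set $A$, its information, and its conditional cumulant generating function are
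\[
s_A\coloneqq T_A-\gamma_AT_A,\qquad K(A)\coloneqq\E[s_As_A^\top],\qquad L_A(\delta)\coloneqq\log\gamma_Ae^{\ang{\delta,s_A}}\ge0 .
\]
In this notation,
\begin{equation}
\label{eq:LR}
\log\frac{p_{\ts+\delta,A}}{p_{\ts,A}}=\ang{\delta,s_A}-L_A(\delta).
\end{equation}

\begin{lemma}
\label{lem:super}
The quantities $s_A$, $K(A)$ and $L_A(\delta)$ are additive over separated sets.
For $B\subset A$,
\[
s_A-\gamma_Bs_A=s_B,\qquad
\E[(s_A-s_B)(s_A-s_B)^\top]=K(A)-K(B),\qquad
\E L_B(\delta)\le\E L_A(\delta).
\]
\end{lemma}

\begin{proof}
Additivity follows from the factorization of the density.
Neither $T_A-T_B$ nor $\gamma_AT_A$ depends on $x_B$, which gives the first identity.
Thus $s_A=s_B+\gamma_Bs_A$ is an orthogonal decomposition, which gives the second.
Finally, Jensen's inequality and $\gamma_As_A=0$ give
\[
e^{L_A(\delta)}=\gamma_A\exp\{\ang{\delta,\gamma_Bs_A}+L_B(\delta)\}\ge\exp\{\gamma_AL_B(\delta)\}.\qedhere
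\]
\end{proof}

The following proposition compares a finite box with the pressure.
A direct comparison of partition functions would leave an additive error proportional to the surface of the box, which is too large at the scale $\delta\asymp N^{-1/2}$.
The bound \eqref{eq:pressure} has no such term.

\begin{proposition}
\label{prp:J}
For all $m$ and $\delta$,
\begin{equation}
\label{eq:pressure}
0\le\E L_{\Lambda_m}(\delta)\le(m+r)^D\{\Phi(\ts+\delta)-\Phi(\ts)-\ang{\delta,\E t}\}.
\end{equation}
If $\ts$ is regular, then $\E t=\nabla\Phi(\ts)$, and $J_m\coloneqq K(\Lambda_m)/(m+r)^D$ converges to a positive definite matrix $J$ with $J_m\preceq J\preceq I$.
\end{proposition}

\begin{proof}
The box $\Lambda_n$ contains $\lfloor n/(m+r)\rfloor^D$ separated translates of $\Lambda_m$.
By Lemma~\ref{lem:super} and stationarity,
\[
\left\lfloor\frac n{m+r}\right\rfloor^D\E L_{\Lambda_m}(\delta)\le\E L_{\Lambda_n}(\delta)
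=\E\log\frac{Z_{\ts+\delta,\Lambda_n}}{Z_{\ts,\Lambda_n}}-(n+r)^D\ang{\delta,\E t}.
\]
Dividing by $N$ and letting $n\to\infty$ proves \eqref{eq:pressure}.
In particular, $\E t$ is a subgradient of $\Phi$ at $\ts$, so it equals $\nabla\Phi(\ts)$ when $\ts$ is regular.
Expanding \eqref{eq:pressure} to second order in $\delta$ then gives $J_m\preceq I$.

The same blocks give $\lfloor n/(m+r)\rfloor^DK(\Lambda_m)\preceq K(\Lambda_n)$.
Hence $\liminf_nw^\top J_nw\ge w^\top J_mw$ for all $w$ and $m$, so $w^\top J_nw$ converges to its supremum.
Polarization gives the limit $J$.
Finally, $J_1$ is positive definite by Assumption~\ref{as:id} and the full support of $\mu$.
\end{proof}

We call $J$ the \emph{Stein information} of $\mu$.
The name reflects the next lemma, which approximates the conditional score by local Stein functions.
Let $g^{(m)}_\theta\coloneqq(m+r)^{-D}(T_{\Lambda_m}-\gamma_{\theta,\Lambda_m}T_{\Lambda_m})$ and $\varepsilon_m\coloneqq\{\tr(J-J_m)\}^{1/2}$, so that $\varepsilon_m\to0$.

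\begin{lemma}
\label{lem:approx}
Let $\ts$ be regular and $(A_n)$ exhaustive.
Let $A_{n,m}$ be the union of the blocks of a fixed $m$-tiling that lie in $A_n$.
As $n\to\infty$,
\begin{enumerate}
\item $N^{-1/2}\norm{s_{\Lambda_n}-s_{A_{n,m}}}_2\to\varepsilon_m$;
\item $N^{-1/2}\norm{s_{\Lambda_n}-s_{A_n}}_2\to0$;
\item $\limsup N^{-1/2}\norm{s_{\Lambda_n}-W_n^{g^{(m)}}(\ts)}_2\le\varepsilon_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $A_{n,m}$ has $N/(m+r)^D+o(N)$ blocks, so $K(A_{n,m})/N\to J_m$.
Part (1) now follows from Lemma~\ref{lem:super}.
Part (2) follows from $K(A_{n,m})\preceq K(A_n)\preceq K(\Lambda_n)$ by letting $m\to\infty$.
For (3), take $A_n=\Lambda_n$ and average $s_{A_{n,m}}$ over the $(m+r)^D$ tilings.
The average differs from $W_n^{g^{(m)}}(\ts)$ by $O(n^{D-1})$ translates of $g^{(m)}$, whose sum has norm $o(\sqrt N)$ by \eqref{eq:orth}.
\end{proof}

\subsection{Maximum likelihood and block pseudolikelihood}

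The following theorem is our main result.
The central sequence $\Delta_n$ in it is the same for all exhaustive sequences.

\begin{theorem}
\label{thm:LAN}
Let $\ts$ be regular, $\mu$ any ergodic Gibbs measure at $\ts$, and $(A_n)$ exhaustive.
Put $\Delta_n\coloneqq s_{\Lambda_n}/\sqrt N$.
\begin{enumerate}
\item Under $\mu$, $\Delta_n\warrow\Nor(0,J)$, and for each $h\in\R^d$,
\[
\log\frac{p_{\ts+h/\sqrt N,A_n}(X)}{p_{\ts,A_n}(X)}=\ang{h,\Delta_n}-\frac12h^\top Jh+\op(1).
\]
\item The estimator $\hat\theta_{A_n}$ exists with probability tending to one, and
\[
\sqrt N(\hat\theta_{A_n}-\ts)=J^{-1}\Delta_n+\op(1)\warrow\Nor(0,J^{-1}),\qquad
2\sup_\theta\log\frac{p_{\theta,A_n}(X)}{p_{\ts,A_n}(X)}\warrow\chi^2_d .
\]
\item Let $\ell\ge0$ be continuous with convex symmetric sublevel sets.
For any estimators $\hat\theta_n$, which may depend on the entire configuration,
\begin{equation}
\label{eq:minimax}
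\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\ts|\le c/\sqrt N}\ \sup_x\ \gamma_{\theta,\Lambda_n}\bigl[\ell(\sqrt N(\hat\theta_n-\theta))\bigr](x)\ge\int\ell\dd\Nor(0,J^{-1}).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)$: Let $\pi_n$ be the conditional law of $s_{A_n}/\sqrt N$ given $X_{A_n^c}$.
The covariance of $W_n^{g^{(m)}}(\ts)/\sqrt N$ tends to $\Sigma_{g^{(m)}}$, and that of $\Delta_n$ tends to $J$.
By Lemma~\ref{lem:approx}(3), therefore, $\Sigma_{g^{(m)}}\to J$ as $m\to\infty$.
Lemmas~\ref{lem:CLT} and~\ref{lem:approx} give
\[
\limsup_n\E\left|\int e^{i\ang{\lambda,y}}\pi_n(\mathrm dy)-e^{-\lambda^\top\Sigma_{g^{(m)}}\lambda/2}\right|\le|\lambda|\varepsilon_m .
\]
Letting $m\to\infty$, the characteristic function of $\pi_n$ converges in $L^1(\mu)$ at each $\lambda$ to that of $\Nor(0,J)$.
By Fourier inversion,
\begin{equation}
\label{eq:weak}
\int f\dd\pi_n\to\int f\dd\Nor(0,J)\quad\text{in probability}
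\end{equation}
for smooth compactly supported $f$.
Since the limit is a probability measure, \eqref{eq:weak} extends to bounded continuous $f$.
Taking expectations and using Lemma~\ref{lem:approx}(2) gives $\Delta_n\warrow\Nor(0,J)$.

Next, Lemma~\ref{lem:super}, \eqref{eq:pressure} with $m=n$, and regularity give
\[
\E L_{A_n}(2h/\sqrt N)\le\E L_{\Lambda_n}(2h/\sqrt N)\le2h^\top Ih+o(1).
\]
As $L_{A_n}\ge0$, Markov's inequality shows that $\int e^{2\ang{h,y}}\pi_n(\mathrm dy)=\Op(1)$.
For every $c>0$,
\[
0\le e^{\ang{h,y}}-\min(e^{\ang{h,y}},c)\le e^{2\ang{h,y}}/c .
\]
Thus \eqref{eq:weak} also holds for $f(y)=e^{\ang{h,y}}$.
That is, $L_{A_n}(h/\sqrt N)\to h^\top Jh/2$ in probability.
The expansion follows from \eqref{eq:LR} and Lemma~\ref{lem:approx}(2).

$(2)$: The functions $h\mapsto L_{A_n}(h/\sqrt N)$ are convex, so their convergence in probability is uniform on compact sets \citep[Convexity Lemma]{Pollard1991}.
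The expansion in (1) is therefore uniform on compact sets.
Its quadratic part has the tight maximizer $J^{-1}\Delta_n$, and drops by a fixed positive amount on any sphere of fixed radius about this point.
Since the log-likelihood is concave, with probability tending to one it has a maximizer, and all maximizers lie inside that sphere.
The maximum value is $\Delta_n^\top J^{-1}\Delta_n/2+\op(1)$.

$(3)$: Let $Q_{n,h}\coloneqq\mu\gamma_{\ts+h/\sqrt N,\Lambda_n}$.
Its density with respect to $\mu$ is the likelihood ratio in (1) for $A_n=\Lambda_n$.
The experiments $(Q_{n,h})_h$ are thus locally asymptotically normal with information $J$.
The H\'ajek--Le Cam theorem \citep[Theorem~3.11.5]{VW1996} states that their local asymptotic minimax risk is at least $\int\ell\dd\Nor(0,J^{-1})$.
A risk under $Q_{n,h}$ is an average over $x$ of the risks in \eqref{eq:minimax}, which proves the claim.
\end{proof}

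\begin{remark}[Computation]
By part (2), block pseudolikelihood differs from maximum likelihood by $\op(N^{-1/2})$, however slowly $m_n$ grows.
For finite $\X$, evaluating its convex objective takes $O(N|\X|^{m_n^D})$ operations.
With $m_n^D\le\log\log N$, this is $N$ times a power of $\log N$.
\end{remark}

\begin{remark}[Mixtures of phases]
The $\chi_d^2$ limit does not involve $J$.
By ergodic decomposition it holds under every stationary Gibbs measure at a regular parameter.
Likelihood ratio confidence regions, including those computed from blocks, are therefore asymptotically valid without knowledge of the phase.
\end{remark}

\section{Asymptotic efficiency of Stein estimators}
\label{sec:stein}

In this section we reach the bound $J^{-1}$ using single-site updates alone.

Let $C_1,\dots,C_q$ be the cosets of $(r+1)\Z^D$, which are Besag's coding sets.
Distinct sites of $C_j$ are separated.
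For local $f$ we can therefore define $\gamma_{\theta,C_j}f\coloneqq\gamma_{\theta,F}f$, where $F\subset C_j$ is any finite set containing the sites of $C_j$ on which $f$ depends.
Put
\[
P_\theta\coloneqq\frac1q\sum_{j=1}^q\gamma_{\theta,C_j},\qquad\A_\theta\coloneqq\sum_{j=1}^q(\gamma_{\theta,C_j}-1)=q(P_\theta-1).
\]
The operator $P_\theta$ is the Gibbs sampler that updates a randomly chosen coding set, and it commutes with translations.
In a finite box, $\A_\theta$ is the Stein operator that \citet[Section~5.3]{NY} attach to pseudolikelihood, with the coding sets as coordinates.
Its Stein score is $q^{-1}\sum_{i\ge0}P_\theta^i$ applied to the Fisher score.
Truncating this series leads to
\[
\psi_\theta^{[k]}\coloneqq\frac1q\sum_{i=0}^{k-1}P_\theta^it,\qquad
g_\theta^{[k]}\coloneqq-\A_\theta\psi_\theta^{[k]}=t-P_\theta^kt .
\]
This is a local Stein function, with $B$ the $kr$-neighborhood of $R$.
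Up to edge terms, $k=1$ gives pseudolikelihood.
General $k$ gives $k$-step contrastive divergence, with the expectation over the sampler taken exactly.

Let $\tilde\theta$ maximize the pseudolikelihood $\prod_{v\in\Lambda_n}p_{\theta,\{v\}}(X)$.
To avoid choosing among roots, we define the estimator associated with a local Stein function $g$ by one Newton step:
\[
\hat\theta_g\coloneqq\tilde\theta-\{\nabla_\theta W_n^g(\tilde\theta)\}^{-1}W_n^g(\tilde\theta).
\]
Write $G_g\coloneqq-\E[\nabla_\theta g_{\ts}]$.
The following theorem identifies $J^{-1}$ as the exact efficiency bound of these estimators.

\begin{theorem}
\label{thm:Stein}
Let $\ts$ be regular and $\mu$ any ergodic Gibbs measure at $\ts$.
\begin{enumerate}
\item If $g$ is a local Stein function and $G_g$ is nonsingular, then along every admissible sequence
\[
\sqrt N(\hat\theta_g-\theta_n)\warrow\Nor(0,V_g),\qquad V_g\coloneqq G_g^{-1}\Sigma_gG_g^{-\top}\succeq J^{-1}.
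\]
\item The matrix $G_{g^{[k]}}$ is nonsingular for large $k$, and $V_{g^{[k]}}\to J^{-1}$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)$: The log-pseudolikelihood is concave, and its gradient at $\theta_n$ is $\Op(\sqrt N)$ by the argument of \eqref{eq:orth}.
By admissibility, its Hessian divided by $N$ converges in probability to the negative definite matrix $-K(\{0\})$, uniformly on shrinking neighborhoods of $\ts$.
Hence $\tilde\theta-\theta_n=\Op(N^{-1/2})$.
Likewise $N^{-1}\nabla_\theta W^g_n\to-G_g$ uniformly on such neighborhoods.
Taylor's formula gives
\[
\sqrt N(\hat\theta_g-\theta_n)=G_g^{-1}W_n^g(\theta_n)/\sqrt N+\op(1),
\]
and Lemma~\ref{lem:CLT} gives the limit law.

Differentiating $\gamma_{\theta,B}g_\theta=0$ shows that $G_g=\E[gs_B^\top]$.
If $v+B\subset\Lambda_n$, then $s_{\Lambda_n}-s_{v+B}$ does not depend on $x_{v+B}$, so $\E[g_vs_{\Lambda_n}^\top]=G_g$.
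Under $\mu$, the joint covariance of $W_n^g(\ts)/\sqrt N$ and $\Delta_n$ therefore tends to
\begin{equation}
\label{eq:joint}
\begin{pmatrix}\Sigma_g&G_g\\G_g^\top&J\end{pmatrix}.
\end{equation}
This matrix is positive semidefinite, so $\Sigma_g\succeq G_gJ^{-1}G_g^\top$.

$(2)$: Let $P_n\coloneqq q^{-1}\sum_j\gamma_{C_j\cap\Lambda_n}$ be the sampler with frozen boundary.
As an average of orthogonal projections on $L^2(\mu)$, it is self-adjoint with spectrum in $[0,1]$.
It fixes $\gamma_{\Lambda_n}T_{\Lambda_n}$, so $(1-P_n^k)s_{\Lambda_n}=(1-P_n^k)T_{\Lambda_n}$.
The term $(1-P_n^k)t_v$ of this sum equals $g_v^{[k]}$ when $v+B\subset\Lambda_n$.
Each of the other $O(n^{D-1})$ terms is bounded, depends only on $x_{v+B}$, and is annihilated by $\gamma_{(v+B)\cap\Lambda_n}$.
As in \eqref{eq:orth}, their sum has norm $o(\sqrt N)$.
Thus
\begin{equation}
\label{eq:CD}
\norm{W_n^{g^{[k]}}(\ts)-s_{\Lambda_n}}_2\le\norm{P_n^ks_{\Lambda_n}}_2+o(\sqrt N).
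\end{equation}

To bound the right side, we solve the Poisson equation in a single block.
Let $\Pi\coloneqq m^{-D}\sum_{w\in\Lambda_m}\gamma_{\{w\}}$.
Single-site densities are bounded below, so $\Pi^{m^D}$ satisfies Doeblin's condition uniformly in the configuration outside $\Lambda_m$.
Since $\gamma_{\Lambda_m}s_{\Lambda_m}=0$, the series $\chi\coloneqq m^{-D}\sum_{i\ge0}\Pi^is_{\Lambda_m}$ converges uniformly, and
\[
s_{\Lambda_m}=\sum_{w\in\Lambda_m}(1-\gamma_{\{w\}})\chi .
\]
The function $\chi$ depends only on the $r$-neighborhood of $\Lambda_m$.

Let $A$ be the union of the blocks of an $m$-tiling that lie in $\Lambda_n$.
Sum the translates of the last identity over these blocks, and group the terms by the coding set that contains the updated site.
This gives $s_A=Y_1+\dots+Y_q$ with $\gamma_{C_j\cap\Lambda_n}Y_j=0$.
The contributions of different blocks to $Y_j$ are bounded, and are independent and centered given $X_{A^c}$.
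Hence $\norm{Y_j}_2=O(\sqrt N)$ for fixed $m$.
For every square-integrable $\R^d$-valued $F$, the Cauchy--Schwarz inequality gives
\[
\E\ang{F,s_A}=\sum_j\E\ang{F-\gamma_{C_j\cap\Lambda_n}F,Y_j}\le c_m\sqrt N\,\{\E\ang{F,(1-P_n)F}\}^{1/2},
\]
with $c_m$ independent of $n$.
This is an $H_{-1}$ bound in the sense of \citet{KV1986}.
Take $F=P_n^{2k}s_A$.
Since $z^{2k}(1-z)\le1/k$ on $[0,1]$, the spectral theorem yields
\[
\norm{P_n^ks_A}_2^2\le c_m\sqrt{N/k}\,\norm{P_n^ks_A}_2 .
\]
As $P_n$ is a contraction, Lemma~\ref{lem:approx}(1) now gives
\begin{equation}
\label{eq:decay}
\limsup_{n\to\infty}N^{-1/2}\norm{P_n^ks_{\Lambda_n}}_2\le\varepsilon_m+c_m/\sqrt k .
\end{equation}
Let $k\to\infty$ and then $m\to\infty$.
By \eqref{eq:joint} and \eqref{eq:CD}, both $\Sigma_{g^{[k]}}$ and $G_{g^{[k]}}$ tend to $J$.
\end{proof}

When the stationary phase is unique, the lower bound \eqref{eq:minimax} is the exact minimax risk.

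\begin{corollary}
Let $\ts$ be regular, with a unique stationary Gibbs measure, and let $\ell$ be a bounded loss as in Theorem~\ref{thm:LAN}(3).
For $\hat\theta_n=\hat\theta_{g^{[k]}}$, the left side of \eqref{eq:minimax}, even with $\limsup$ in place of $\liminf$, tends to the right side as $k\to\infty$.
\end{corollary}

\begin{proof}
Choose parameters and boundary conditions that attain the suprema up to $o(1)$.
They form an admissible sequence by Lemma~\ref{lem:unique}, so Theorem~\ref{thm:Stein} applies.
\end{proof}

\begin{remark}[Comparison with \citet{NY}]
Their characterization concerns one scoring rule and the exact Stein score.
Theorem~\ref{thm:Stein} shows that truncated Stein scores recover the full conditional information in every model of our class.
No Poincar\'e inequality for the whole field is used.
The estimate \eqref{eq:decay} says that the conditional score relaxes in a bounded number of steps, even if the sampler as a whole does not.
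\end{remark}

\section{Example: the von Mises field}
\label{sec:example}

Under weak dependence, maximum likelihood has asymptotic variance $I^{-1}$ \citep{Guyon1995}.
Since our theorems hold wherever $I$ exists, one might expect $J=I$ there.
This section shows otherwise.

Let $\X=\R/2\pi\Z$ with the uniform measure, fix a concentration $\kappa>0$, and take
\[
u(x)=\kappa\sum_{i=1}^D\cos(x_{\mathbf e_i}-x_0),\qquad t(x)=\sum_{i=1}^D\sin(x_{\mathbf e_i}-x_0),\qquad\ts=0,
\]
where the $\mathbf e_i$ are the unit vectors and $r=1$.
The parameter $\theta\in\R$ controls a phase shift between neighbors, and $\theta=0$ is the XY model.
Let $\phi(\kappa)$ be its pressure.
Write $\kappa\cos y+\theta\sin y=\sqrt{\kappa^2+\theta^2}\cos(y-\alpha)$.
The change of variables
\begin{equation}
\label{eq:gauge}
x_v\mapsto x_v+\alpha(v_1+\dots+v_D)
\end{equation}
gives $\Phi(\theta)=\phi(\sqrt{\kappa^2+\theta^2})$.
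Hence $\ts=0$ is regular for every $\kappa$, with $I=\phi'_+(\kappa)/\kappa$, where $\phi'_+$ is the right derivative.

For $D=2$ the stationary Gibbs measure is unique for every $\kappa$.
Let $\kappa_c\in(0,\infty)$ be the Berezinskii--Kosterlitz--Thouless point, at which correlations cease to decay exponentially.
Appendix~\ref{app:XY} states these facts precisely and proves the following theorem.

\begin{theorem}
\label{thm:XY}
For the von Mises field, the following hold.
\begin{enumerate}
\item If $D=2$, then $J=I$ for $\kappa<\kappa_c$ and $J<I$ for $\kappa\ge\kappa_c$.
\item If $D=2$ and the data follow the model with free boundary, the maximum likelihood estimator of that model has asymptotic variance $1/I$.
The infimum of the asymptotic variances of the estimators in Theorem~\ref{thm:Stein} is $1/J$.
They therefore approach full efficiency if and only if $\kappa<\kappa_c$.
\item If $D\ge3$, there is $c_D<\infty$ such that, for every $\kappa>c_D$, some ergodic Gibbs measure has $J/I\le c_D/\kappa$.
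\end{enumerate}
\end{theorem}

The reason for the loss is visible at large $\kappa$.
There $\sin(x_w-x_v)$ is close to $x_w-x_v$, so the sufficient statistic nearly telescopes to a boundary term.
Using the information in that term requires knowing how the boundary was generated.

\begin{remark}[A set of positive measure]
\label{rem:positive}
In the plane, let the coefficients of both the cosine and the sine be unknown, and write them as $\kappa(\cos\alpha,\sin\alpha)$.
The map \eqref{eq:gauge} sends the stationary Gibbs measure at $\alpha=0$, which is extremal and rotation invariant, to an ergodic Gibbs measure at $\alpha$.
The tangential entries of the two information matrices are the numbers $I$ and $J$ above.
Thus the matrices differ at almost every parameter outside the disc of radius $\kappa_c$.
\end{remark}

\section{Conclusion}

At almost every parameter of a finite-range Markov random field, the conditional likelihood obeys the classical asymptotic theory, and estimators that avoid the normalizing constant match it.
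The relevant information is $J$, which may be smaller than the Hessian of the pressure.

We make no claim at nonregular parameters, such as critical points with divergent susceptibility.
We also give no rate in the block size or in $k$; such rates depend on how fast $J_m$ approaches $J$.
Whether $J<I$ can hold on a set of positive measure for a finite state space remains open.

\appendix

\section{Auxiliary results}
\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:CLT}]
In this proof $g$ and $\gamma$ are taken at $\theta_n$, and expectations are under $\nu_n$.
Fix a large $m$.
Let $A$ be the union of the blocks of an $m$-tiling that lie in $A_n$, and let $V$ be the set of $v$ such that $v+B$ lies in one of these blocks.
The sum $W'\coloneqq\sum_{v\in V}g_v$ omits at most $CN/m+o(N)$ terms of $W_n^g(\theta_n)$, where $C$ does not depend on $m$.
By \eqref{eq:orth},
\[
N^{-1}\E_{\nu_n}|W_n^g(\theta_n)-W'|^2\le C'/m+o(1).
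\]

Given $X_{A^c}$, the contributions of the blocks to $W'$ are independent, centered, and bounded uniformly in $n$.
Expanding their characteristic functions gives
\[
\gamma_Ae^{i\ang{\lambda,W'}/\sqrt N}=e^{-\lambda^\top S_n\lambda/2}+O(N^{-1/2}),\qquad S_n\coloneqq N^{-1}\gamma_A(W'W'^\top).
\]
By \eqref{eq:orth}, only pairs $v,w$ with $w-v\in B-B$ contribute to $S_n$.
Hence $S_n$ differs by $O(1/m)+o(1)$ from
\[
\gamma_A\Bigl(N^{-1}\sum_{v\in\Lambda_n}\ \sum_{z\in B-B}g_vg_{v+z}^\top\Bigr).
\]
The expression inside $\gamma_A$ is bounded and converges in probability to $\Sigma_g$, by admissibility and the uniform convergence $g_{\theta_n}\to g_{\ts}$.
It therefore converges in $L^1$, and so does its conditional expectation.
Since $\gamma_{A_n}=\gamma_{A_n}\gamma_A$, the upper limit of the quantity in the lemma is $O(m^{-1/2})$.
Let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
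For any boundary conditions $x^{(m)}$, every weak limit point of the measures $f\mapsto m^{-D}\sum_{v\in\Lambda_m}\gamma_{\Lambda_m}f_v(x^{(m)})$ is a stationary Gibbs measure at $\ts$, and so equals $\mu$.
By compactness, for each local $f$,
\[
\sup_x\Bigl|m^{-D}\sum_{v\in\Lambda_m}\gamma_{\Lambda_m}f_v(x)-\E f\Bigr|\to0\qquad(m\to\infty).
\]
For fixed $m$, replacing $\ts$ by $\theta_n$ changes this supremum by $o(1)$.

Now take the blocks of an $m$-tiling in $\Lambda_n$.
Keep only the terms $f_v$ that depend on the coordinates of a single block, which discards a fraction $O(1/m)+o(1)$.
The block sums are conditionally independent and bounded, and their conditional means are controlled by the last display.
Chebyshev's inequality, with $n\to\infty$ and then $m\to\infty$, gives the law of large numbers.
\end{proof}

\section{Proofs in Section~\ref{sec:example}}
\label{app:XY}

\subsection{Known facts and two identities}

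For an edge $e=(v,v+\mathbf e_i)$, write $\vec e\coloneqq\mathbf e_i$, $\nabla_ex\coloneqq x_{v+\mathbf e_i}-x_v$ and $j_e\coloneqq\sin\nabla_eX$.
Let $\bar c\coloneqq\E\cos\nabla_eX$, which does not depend on $e$ for the measures below.
We use three known results on the XY model.

\begin{itemize}
\item[F1.] For $D=2$ there is exactly one stationary Gibbs measure $\mu$, and it is extremal among all Gibbs measures \citep{BFL1977}.
\item[F2.] For $D=2$ there is $\kappa_c\in(0,\infty)$ with the following property.
In the infinite-volume limit with free boundary, $\E\cos(X_0-X_v)$ decays exponentially if $\kappa<\kappa_c$, and is at least a positive constant times $1/|v|$ if $\kappa\ge\kappa_c$.
See \citet[Theorem~1]{EL2023}; the transition was first proved by \citet{FS1981}.
\item[F3.] For $D\ge3$ there is $c_D$ with the following property.
For $\kappa>c_D$, take periodic boundary conditions, pass to infinite volume, and let an external field decrease to zero.
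A limit $\mu^+$ is a Gibbs measure invariant under translations and lattice symmetries.
Its magnetization $M\coloneqq\E\cos X_0$ satisfies $M^2\ge1-c_D/\kappa$, and for finitely supported $a\colon\Z^D\to\R$,
\[
\E\Bigl(\sum_e\nabla_ea\,\nabla_e\sin X\Bigr)^2\le\kappa^{-1}\sum_e(\nabla_ea)^2 .
\]
See \citet{FSS1976} and \citet[Chapter~10]{FV2017}.
\end{itemize}

The measure in F1 is ergodic, and is invariant under lattice symmetries and global rotations.
It is the only periodic Gibbs measure, because the average of the translates of such a measure is $\mu$, which is extremal.
Free-boundary measures converge to a stationary limit by the inequality of \citet{Ginibre1970}, so F2 describes $\mu$.

By \eqref{eq:pressure}, applied to the cosine statistic, $D\bar c$ is a subgradient of $\phi$.
The pressure is differentiable wherever the stationary Gibbs measure is unique \citep[Chapter~16]{Georgii2011}.
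Hence
\begin{equation}
\label{eq:I}
I\ge D\bar c/\kappa,\qquad\text{with equality if }D=2 .
\end{equation}

For finitely supported $a$, put $j(a)\coloneqq\sum_e(\nabla_ea)j_e$.
Integration by parts gives, for smooth local $F$,
\begin{equation}
\label{eq:ward}
\kappa\E[Fj(a)]=\E\sum_va(v)\,\partial F/\partial x_v,\qquad\text{and in particular}\qquad
\E j(a)^2=\frac{\bar c}\kappa\sum_e(\nabla_ea)^2 .
\end{equation}

Let $\sigma_m\coloneqq(1-\gamma_{\Lambda_m})\sum_ej_e\vec e$, where the sum is over edges touching $\Lambda_m$.
The coordinates of $\sigma_m$ add up to $s_{\Lambda_m}$.
Invariance under the reflections and coordinate permutations of the box gives
\begin{equation}
\label{eq:iso}
\E[\sigma_m\sigma_m^\top]=D^{-1}(m+1)^DJ_m\,\mathrm{Id}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:XY}(1) for $\kappa<\kappa_c$}

We first show that, for some $c,C>0$,
\begin{equation}
\label{eq:current}
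\norm{\gamma_Aj_e}_2\le Ce^{-c\operatorname{dist}(e,A^c)}\qquad\text{for all finite }A .
\end{equation}
Since conditional expectation is a contraction, it suffices to treat a box $A$ centered at an endpoint of $e$ and containing both endpoints.

Work first with free boundary on a much larger box.
Given all the $\cos X_v$, the signs of the $\sin X_v$ form a zero-field Ising model with couplings $\kappa|\sin X_v\sin X_w|$.
Use the coupling of \citet{ES1988}.
Given the spins, edges are open independently, and $ww'$ is open with probability at most $2\kappa|\sin X_w|$.
Given the open edges and the cosines, the clusters have independent uniform signs.

Let $v,v'\in A$, and let $F$ be a local function of $X_{A^c}$ with $|F|\le1$.
If the cluster of $v$ stays in $A$, flipping it changes the sign of $F\sin X_v\cos X_{v'}$.
Otherwise $v$ is connected within $A$ to some $w$ with an open edge $ww'$ leaving $A$.
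Summing over such edges,
\begin{align*}
|\E[F\sin X_v\cos X_{v'}]|
&\le2\kappa\sum_{ww'}\E\bigl[|\sin X_v\sin X_w|\,1_{\{v\leftrightarrow w\}}\bigr]\\
&=2\kappa\sum_{ww'}\E[\sin X_v\sin X_w]=\kappa\sum_{ww'}\E\cos(X_v-X_w).
\end{align*}
The inequality between the two ends passes to $\mu$.
Now $j_e$ is a difference of two terms of the form $\sin X_v\cos X_{v'}$.
Taking $F=\gamma_Aj_e$ and using F2 proves \eqref{eq:current}.

By \eqref{eq:current}, $\E[j_ej_{e'}]$ decays exponentially in the distance between the edges.
Split $T_{\Lambda_n}$ into the edges within distance $\sqrt n$ of $\Lambda_n^c$ and the rest.
The first part has second moment $O(n^{3/2})$.
The image of the second under $\gamma_{\Lambda_n}$ has norm $O(n^2e^{-c\sqrt n})$.
Hence $\norm{\gamma_{\Lambda_n}T_{\Lambda_n}}_2^2=o(N)$, and $J=\sum_v\E[tt_v]$.

By lattice symmetry, the sum of $\E[j_ej_{e'}]$ over the edges $e'$ parallel to $e$ is therefore $J/2$, and the sum over perpendicular edges is zero.
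Apply \eqref{eq:ward} to $a(\cdot/n)$, with $a$ smooth, nonzero and compactly supported, and let $n\to\infty$.
Since the covariances are summable, we obtain
\[
\frac J2\int|\nabla a|^2=\frac{\bar c}\kappa\int|\nabla a|^2 .
\]
Thus $J=I$ by \eqref{eq:I}. \qed

\subsection{Proof of Theorem~\ref{thm:XY}(1) for $\kappa\ge\kappa_c$}

We assume $J=I$ and show that correlations are $O(|v|^{-2})$, which contradicts F2.

Fix $m$ and put $b\coloneqq m+1$.
The \emph{grid} is the set of sites with a coordinate divisible by $b$.
For $z\in b\Z^2$, let $\mathcal E_z$ be the set of edges $(v,v+\mathbf e_i)$ with $v\in z+\{0,\dots,m\}^2$, and define
\[
F_z(x)\coloneqq-\log\int\exp\Bigl(\kappa\sum_{e\in\mathcal E_z}\cos\nabla_ex\Bigr)\dd x_{z+\Lambda_m}.
\]
This is a smooth function of the grid spins around the block $z+\Lambda_m$, and it is invariant under their common rotation.
Let $H_z(x)$ be the Hessian at $\beta=0$ of $\beta\mapsto F_z((x_v+\ang{\beta,v})_v)$.
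To compute it, shift the integration variables by $\ang{\beta,v}$ as well.
This gives
\[
H_0=\kappa\,\gamma_{\Lambda_m}\sum_{e\in\mathcal E_0}(\cos\nabla_eX)\,\vec e\,\vec e^{\,\top}-\kappa^2\gamma_{\Lambda_m}(\sigma_m\sigma_m^\top).
\]
By \eqref{eq:I} and \eqref{eq:iso},
\[
\E H_z=b^2\rho_m\,\mathrm{Id},\qquad\rho_m\coloneqq\kappa^2(I-J_m)/2 .
\]
Our assumption says that $\rho_m\to0$.
Fix a smooth $a\colon\R^2\to\R$ equal to $\pi$ on $[-1,1]^2$ and to zero outside $[-2,2]^2$.
Choose $m$ so that $\rho_m\int|\nabla a|^2<2/81$.

Let $Q_n\coloneqq\{v\mid|v|<n\}$ and $\eta_n\coloneqq\sup_x|\gamma_{Q_n}e^{iX_0}(x)|$.
The sequence $\eta_n$ is nonincreasing.
Let $n$ be a multiple of $b$, and let $\nu$ be the law $\gamma_{Q_{3n}}$ with an arbitrary boundary condition.
Its grid marginal $\nu^0$ has density proportional to $\exp(-\sum_zF_z)$, where the sum is over the blocks in $Q_{3n}$.
Let $\nu^\pm$ be the images of $\nu^0$ under $x\mapsto x\pm a_n$, where $a_n\coloneqq a(\cdot/n)$.
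Around each block, $a_n(v)$ equals a constant plus $\ang{\nabla a(z/n),v-z}/n+O(n^{-2})$.
Rotation invariance and Taylor's formula give
\begin{align*}
\KL(\nu^+\,\|\,\nu^0)+\KL(\nu^-\,\|\,\nu^0)
&=\sum_z\E_\nu[F_z(X+a_n)+F_z(X-a_n)-2F_z(X)]\\
&=n^{-2}\sum_z\nabla a(z/n)^\top\E_\nu[H_z]\,\nabla a(z/n)+O(1/n).
\end{align*}

Let $w$ be any nonzero, nonnegative continuous function supported in $[-2,2]^2$.
Average the translates of $\nu$ by $z\in b\Z^2$ with weights proportional to $w(z/n)$.
Every limit point of these averages is a periodic Gibbs measure, and hence equals $\mu$.
Apply this to the positive and negative parts of the entries of $\nabla a\,\nabla a^\top$.
It follows that the last display converges to $\rho_m\int|\nabla a|^2$, uniformly in the boundary condition.
By Pinsker's inequality, the total variation distance between $\nu^+$ and $\nu^0$ is at most $1/9$ for large $n$.

The function $f\coloneqq\gamma_{Q_n}e^{iX_0}$ depends only on spins with $|v|=n$.
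These lie on the grid, and $a_n=\pi$ there, so $f(x+a_n)=-f(x)$.
Consequently,
\[
|\E_\nu e^{iX_0}|=|\E_{\nu^0}f|=\tfrac12|\E_{\nu^0}f-\E_{\nu^+}f|\le\eta_n/9 .
\]
Thus $\eta_{3n}\le\eta_n/9$ for all large multiples $n$ of $b$, and $\eta_n=O(n^{-2})$.
Since $|\E\cos(X_0-X_v)|\le\eta_{|v|}$, this contradicts F2. \qed

\subsection{Proof of Theorem~\ref{thm:XY}(2)}

Let $\nu_n$ be the free-boundary law on $\{0,\dots,n+1\}^2$, extended arbitrarily outside.
The sequence $(0,\nu_n)$ is admissible by F1 and Lemma~\ref{lem:unique}, so the claim about Stein estimators is Theorem~\ref{thm:Stein}.

Let $T\coloneqq\sum_ej_e$ and $S\coloneqq\sum_e\cos\nabla_eX$, summed over the edges of the box.
With free boundary, \eqref{eq:gauge} preserves the normalizing constant exactly.
Hence
\[
\E_{\nu_n}\exp\{\kappa T\sin\alpha+\kappa S(\cos\alpha-1)\}=1\qquad\text{for all }\alpha .
\]
For $\alpha=h/(\kappa\sqrt N)$, the exponent equals $hT/\sqrt N-h^2S/(2\kappa N)+O(N^{-1/2})$.
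The variable $S/(\kappa N)$ is bounded, and it converges in probability to $I$ by \eqref{eq:I}.
It follows first that $\E_{\nu_n}e^{hT/\sqrt N}$ is bounded in $n$ for every $h$.
By uniform integrability, it then converges to $e^{h^2I/2}$.

So $T/\sqrt N\warrow\Nor(0,I)$, and the log-likelihood ratio at $\theta=h/\sqrt N$ is $hT/\sqrt N-h^2I/2+o(1)$.
The concavity argument of Theorem~\ref{thm:LAN}(2) gives the asymptotic variance $1/I$. \qed

\subsection{Proof of Theorem~\ref{thm:XY}(3)}

Work under $\mu^+$.
Proposition~\ref{prp:J} uses only stationarity, so $J$ is defined for this measure.
Let $a$ be smooth, nonzero and compactly supported, put $a_n\coloneqq a(\cdot/n)$, and define
\[
Y\coloneqq\sum_e(\nabla_ea_n)(j_e-M\nabla_e\sin X).
\]
By \eqref{eq:ward},
\[
\E\Bigl[j(a_n)\sum_e\nabla_ea_n\,\nabla_e\sin X\Bigr]=\frac M\kappa\sum_e(\nabla_ea_n)^2 .
\]
Together with the second identity in \eqref{eq:ward} and F3, this gives
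\[
\E Y^2\le\frac{\bar c-M^2}\kappa\sum_e(\nabla_ea_n)^2
=n^{D-2}\Bigl(\frac{\bar c-M^2}\kappa\int|\nabla a|^2+o(1)\Bigr).
\]

For a lower bound, take the blocks $B=z+\Lambda_m$ of an $m$-tiling.
No edge touches two blocks, so $\E Y^2\ge\sum_B\E(Y-\gamma_BY)^2$ by conditional independence.
On edges touching $B$ we have $\nabla_ea_n=\ang{\beta,\vec e\,}+O(n^{-2})$, where $\beta\coloneqq\nabla a(z/n)/n$.
The sum of $\ang{\beta,\vec e\,}\nabla_e\sin X$ over these edges telescopes and does not depend on $X_B$.
Hence $Y-\gamma_BY$ equals a translate of $\ang{\beta,\sigma_m}$ up to $O(n^{-2})$.
By \eqref{eq:iso},
\[
\E Y^2\ge n^{D-2}\Bigl(\frac{J_m}D\int|\nabla a|^2+o(1)\Bigr).
\]
Compare the two bounds and let $m\to\infty$.
Using $\bar c\le1$, \eqref{eq:I} and F3, we get
\[
J\le\frac{D(\bar c-M^2)}\kappa\le(1-M^2)\frac{D\bar c}\kappa\le\frac{c_D}\kappa\,I .
\]
By dominated convergence, the Stein information of $\mu^+$ is the average of those of its ergodic components.
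At least one component therefore satisfies the same bound. \qed

\end{document}
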